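\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Instance-Optimal Exact Sampling from a Product of Black-Box Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many learning methods need a draw from a product of experts $q\propto p_1^{a_1}\cdots p_K^{a_K}$, where each of $K$ nodes can only supply samples of its own unknown discrete distribution $p_k$. Rejection sampling is exact, but its cost can be exponential in $K$. For one source and a fixed integer exponent, it was recently shown that exact sampling is about as cheap as finding a collision. In this paper, we determine the optimal cost for any number of distinct sources and any positive integer exponents. We give an exact sampler with no tuning parameter. On every instance, its expected number of sampling rounds is at most an absolute constant times that of the best exact sampler designed for that instance, plus $O(\log K)$. The constant does not depend on $K$, the exponents or the alphabet. For distinct sources, the optimal cost can be polynomially larger than the collision time. For one source with exponent $a$, the worst-case ratio between the two is $\Theta(a)$.
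\end{abstract}

\section{Introduction}

A product of experts combines probabilistic models by weighting each outcome with the product of the probabilities that the models assign to it \cite{hinton}. It is the natural aggregation rule when data are split among nodes. A global posterior is a product of local sub-posteriors \cite{scott,neiswanger}, and the exponential-weights distribution \cite{cbl} of a sum of local losses is the product of the local ones. The same rule composes generative models \cite{du}, and multiplying a model by itself lowers its temperature \cite{calm}.

Often a node can generate samples but cannot evaluate probabilities. The usual rules for merging such samples are approximate \cite{scott,neiswanger}, while exact Monte Carlo fusion uses derivatives of the log-densities \cite{dai}. Exact sampling from samples alone is a Bernoulli factory problem \cite{keane,nacu,morina}. Its basic solution is to reject until all draws agree, which is used for temperature sampling in \cite{calm}. This was recently improved in \cite{powering}: for a single distribution $p$ and a fixed integer $a\ge2$, one can sample exactly from the normalization of $p^a$ at a cost within a factor $C_a$ of the mean waiting time for an $a$-fold collision, where $C_a$ depends only on $a$. To our knowledge, the optimal cost of multiplying \emph{distinct} distributions has remained open.

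In this paper, we determine that cost instance by instance. Our sampler, named multi-scale leave-out fusion (MS-LOF), applies the acceptance principle of ensemble rejection sampling \cite{ers} to collision counts. The main work is a lower bound showing that no exact sampler can do much better on any instance. Our contributions are the following.
\begin{itemize}
\item We prove that MS-LOF is exact and uses $O(\OPT(p)+\log K)$ rounds in expectation. Here $\OPT(p)$ is the least expected number of rounds that any exact sampler uses on the instance $p$, and the hidden constant is absolute.

\item We give a closed-form bound on $\OPT(p)$. When no label carries more than half of the target mass, this bound is tight up to a logarithmic factor. In that case we also show that allowing a total variation error of $1/10$ saves at most a factor $O(\sum_k a_k)$, up to the additive $\log K$.

\item We show that the collision time is the wrong benchmark for distinct sources: two sources can collide after $O(\sqrt n)$ rounds and still require $\Omega(n)$ rounds. For a single source, we show that the best possible factor $C_a$ is $\Theta(a)$.
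\end{itemize}

\section{Preliminaries}

We recall the rejection methods that we build on, and then state the problem. Logarithms are natural, and $(n)_a=n(n-1)\cdots(n-a+1)$. For a Poisson variable $N$ with mean $\lambda$, we use the standard facts
\begin{align}
\EE[(N)_a\,f(N)]&=\lambda^a\,\EE[f(N+a)]\quad(f\ge0),\label{eq:shift}\\
\PP(N<\lambda/2)&\le e^{-\lambda/8}.\label{eq:tail}
\end{align}

\subsection{Overview of exact sampling by rejection}

Suppose that we draw $a_k$ labels from each $p_k$ and accept when all of them agree. The accepted label has law proportional to $\prod_kp_k^{a_k}$. This is wasteful, because a batch of draws contains many overlapping tuples and only disjoint ones are tested. Choosing uniformly among all agreeing tuples of a batch uses the data fully, but it is biased, since the normalizer depends on the chosen label.

Ensemble rejection sampling \cite{ers}, introduced for state-space models, removes this kind of bias. It accepts the chosen tuple with probability equal to the normalizer divided by an upper bound that does not involve the chosen tuple. We use the smallest such bound for collision counts, and we prove everything that we need about it.

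\subsection{Problem Formulation}

Let $\Xc$ be a finite or countable set of at least two labels. We are given positive integers $\av=(a_1,\dots,a_K)$ with sum $d$, and a known weight $b:\Xc\to(0,1]$ with $\sup_xb(x)=1$. The basic case is $b\equiv1$. Other choices express a reward tilt or a correction for a shared prior.

For a nonnegative array $\mu=(\mu_k(x))$ with finite total sum, let
\[
w_\mu(x)=b(x)\prod_{k=1}^K\mu_k(x)^{a_k},\qquad Z_\mu=\sum_xw_\mu(x).
\]
We call $\mu$ \emph{admissible} if $Z_\mu>0$, and we call $\mu(x)=(\mu_k(x))_k$ its column $x$. An \emph{instance} is an admissible array $p$ whose rows are probability distributions. Its \emph{target} is $q=w_p/Z_p$.

A \emph{sampler} runs at a server. It adaptively requests independent draws from the nodes, where node $k$ draws from $p_k$. It may use private randomness, and it halts with a label. It is \emph{exact} if, on every instance, it halts almost surely and its output has law $q$. Its cost $T$ is the largest number of draws taken from one node. Equivalently, $T$ is the number of rounds if every node sends one label per round. Define
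\[
\OPT(p)=\inf\{\EE_p[T]:\text{exact samplers}\}.
\]
The infimum is taken after $p$ is fixed, as in the notion of instance optimality \cite{fagin}. Thus a competitor may be tailored to $p$, provided that it remains exact on all instances.

We have $1\le\OPT(p)<\infty$. An exact sampler cannot halt without a draw, because each label has target probability zero on some instance. Plain rejection, with an extra coin of bias $b(x)$, is exact and has mean cost $\max_ka_k/Z_p$.

\section{Methods}

We first describe single-scale leave-out fusion (SS-LOF), which either returns an exact sample or rejects. MS-LOF runs it over increasing scales.

\subsection{The Proposed SS-LOF}

For a count array $N=(N_k(x))$ with finitely many nonzero entries, define
\begin{align*}
C_x(N)&=b(x)\prod_k\big(N_k(x)\big)_{a_k},\\
\Delta_x(N)&=b(x)\prod_k\big(N_k(x)+a_k\big)_{a_k}-C_x(N),
\end{align*}
and let
\[
C=\sum_xC_x,\qquad\Delta=\sup_{x\in\Xc}\Delta_x,\qquad W=C+\Delta .
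\]
Here $C$ is the weighted number of agreeing tuples. The quantity $W$ is the supremum of the values that $C$ can take after one more agreeing tuple is inserted. At scale $t>0$, SS-LOF has two steps.

\emph{(i) Local sampling:} Each node independently sends a Poisson number of draws, with mean $t$. Let $N_k(x)$ be the number of copies of $x$ sent by node $k$. These counts are independent Poisson variables with means $tp_k(x)$.

\emph{(ii) Global selection:} If $C(N)=0$, the server rejects. Otherwise it picks a candidate $\hat x$ with probability $C_{\hat x}(N)/C(N)$. It forms $N^-$ by subtracting $\av$ from column $\hat x$ of $N$. It then outputs $\hat x$ with probability $C(N)/W(N^-)$, and rejects otherwise.

Since $C(N^-)+\Delta_{\hat x}(N^-)=C(N)$ and the other columns are unchanged,
\begin{equation}\label{eq:sandwich}
C(N)\le W(N^-)\le C(N)+\sup_{y\ne\hat x}\Delta_y(N).
\end{equation}
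In particular, the acceptance probability is at most one.

\begin{remark}
The supremum defining $\Delta$ includes unseen labels, but it is easy to compute. We have $\Delta_x\ge b(x)\prod_ka_k!$, with equality when column $x$ is zero. Hence $\Delta$ is the larger of $\prod_ka_k!$ and the maximum over the nonzero columns. When $b\equiv1$, the server only needs to test labels for equality.
\end{remark}

\subsection{The Proposed MS-LOF}

MS-LOF runs SS-LOF with fresh draws at the scales $t=1,2,4,\dots$, and returns the first label that is output. It needs no knowledge of $Z_p$ or of the size of $\Xc$.

\section{Complexity Analysis}

Fix an instance $p$. At scale $t$, write $\Lambda=t^dZ_p$, so that $\EE[C]=\Lambda$ by \eqref{eq:shift}. Define
\begin{equation}\label{eq:s}
s(t)=\Lambda\,\EE\Big[\frac1{C+\Delta}\Big]\ \ge\ \frac{\Lambda}{\Lambda+\EE[\Delta]},
\end{equation}
where the inequality is Jensen's. We will see that $s(t)$ is the success probability of SS-LOF. The \emph{fusion time} of $p$ is
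\[
\tau(p)=\inf\{t\ge1:\ s(u)\ge3/4\text{ for all }u\ge t\}.
\]

Informally, SS-LOF rejects when a few more observations of some rival label would let that label dominate the collision count. The rival's large counts may be a random fluctuation, so this caution could seem excessive. We show that every exact sampler must share it. Any such fluctuation can be made into a true feature of another instance, at a random label, so that a smaller batch cannot detect the change. On that instance the sampler has to behave differently.

\subsection{Main results}

All constants hidden by $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. In particular, they do not depend on $K$, $\av$, $b$, $\Xc$ or $p$. We have not tried to optimize them.

\begin{theorem}\label{thm:main}
MS-LOF is exact. On every instance $p$, its cost satisfies
\[
\EE_p[T]\le12\,\tau(p)+2\log K=O\big(\OPT(p)+\log K\big).
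\]
Consequently, $\OPT(p)+\log K=\Theta(\tau(p)+\log K)$.
\end{theorem}

The lower bound extends to approximate samplers at the price of a factor $d$.

\begin{theorem}\label{thm:approx}
Suppose that, on every instance, a sampler halts almost surely and its output is within total variation distance $1/10$ of the target. Let $\bar T$ be its mean cost on an instance $p$ with $\max_xq(x)\le1/2$. Then $\tau(p)=O\big(d\,(\bar T+\log 2K)\big)$.
\end{theorem}

For a closed form, let
\[
t_*=\inf\Big\{t\ge1:\ \sup_y\,b(y)\prod_k\Big(p_k(y)+\frac{a_k}t\Big)^{a_k}\le16Z_p\Big\}.
\]

\begin{corollary}\label{cor:closed}
On every instance, MS-LOF has mean cost $O(t_*\log(2Kt_*))$. If $\max_xq(x)\le1/2$, then $t_*=O(\OPT(p)+\log K)$.
\end{corollary}

\begin{corollary}\label{cor:power}
Let $K=1$, $b\equiv1$ and $a_1=a\ge2$. Let $J$ be the number of draws until some label has appeared $a$ times. Then MS-LOF has mean cost $O(\OPT(p))$, and
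\[
\EE_p[T]\le\frac{60\,a^2}{\|p\|_a}=O\big(a\,\EE_p[J]\big).
\]
If $p$ is uniform on two labels, then $\OPT(p)=\Omega(a\,\EE_p[J])$.
\end{corollary}

Theorem~\ref{thm:approx} and the corollaries are proved in Appendix~\ref{app:rest}.

\subsection{Proof of Theorem~\ref{thm:main}}

We start with the upper bound.

\begin{lemma}\label{lem:exact}
SS-LOF at scale $t$ outputs each label $x$ with probability $s(t)q(x)$. If $\tau(p)<\infty$, then the output of MS-LOF has law $q$, and $\EE_p[T]\le12\tau(p)+2\log K$.
\end{lemma}
\noindent{\bf Proof:} See Appendix~\ref{app:exact}.

\smallskip
For the lower bound, fix a competing sampler $S$. For an admissible array $\mu$ with row sums $|\mu_k|$, let $\PP_\mu$ denote the following experiment. Independently for each $k$, node $k$ holds a \emph{stock} of $\mathrm{Poisson}(|\mu_k|)$ independent draws from $\mu_k/|\mu_k|$. We run $S$ on these stocks. Let $Y$ be its output if it halts without overrunning any stock, and let $Y=\bot$ otherwise.

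The label counts in the stocks are independent Poisson variables with means $\mu_k(x)$. Rescaling a row does not change the target. So, if $S$ is exact,
\begin{equation}\label{eq:dom}
\PP_\mu(Y=x)\le w_\mu(x)/Z_\mu\quad\text{for all }x\in\Xc.
\end{equation}
The next lemma strengthens \eqref{eq:dom}. Define
\begin{align*}
w^+_\mu(x)&=b(x)\prod_k\big(\mu_k(x)+a_k/4\big)^{a_k},\\
w^-_\mu(x)&=b(x)\prod_k\Big(\frac{\mu_k(x)^2}{\mu_k(x)+a_k/4}\Big)^{a_k}.
\end{align*}

\begin{lemma}\label{lem:two}
Let $S$ be exact and $\mu$ admissible. For every label $y$ and every label $x$ with $w_\mu(x)>0$:
\begin{enumerate}
\item[(a)] $\PP_\mu(Y\notin\{y,\bot\})^2\le\sum_{z\ne y}w_\mu(z)/w^+_\mu(y)$.
\item[(b)] $\PP_\mu(Y=x)^2\le w^-_\mu(x)/w^+_\mu(y)$ if $x\ne y$.
\item[(c)] $\PP_\mu(Y=x)^2\sum_{z\ne x}w_\mu(z)\le w^-_\mu(x)$.
\item[(d)] Almost surely on $\{Y=x\}$, each stock $k$ contains at least $a_k$ copies of $x$.
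\end{enumerate}
\end{lemma}
\noindent{\bf Proof:} See Appendix~\ref{app:two}.

\smallskip
Lemma~\ref{lem:two} concerns mean counts, whereas $\Delta$ is a supremum over random counts. The following key lemma connects the two without a union-bound loss. Fix the constants
\[
\kappa=10^{-7},\qquad A=4/\kappa^2,\qquad L=1000/\kappa^2,
\]
which are used only in the analysis. For $v\in[0,\infty)^K$, put
\[
h_y(v)=b(y)\prod_k(v_k+La_k)^{a_k}.
\]

\begin{lemma}\label{lem:plant}
Let $S$ be any sampler, $\mu$ an admissible array, $\ell\ge4L$, $M>0$ and $\Gc,\Yc\subseteq\Xc$. Suppose that
\begin{equation}\label{eq:drop}
\PP_{\mu'}(Y\in\Gc\setminus\{y\})\le\PP_\mu(Y\in\Gc\setminus\{y\})-\kappa/2
\end{equation}
for every $y\in\Yc$ and every admissible $\mu'$ that agrees with $\mu$ outside column $y$ and has $h_y(\ell\mu'(y))>M$. Then an array $N$ of independent Poisson counts with means $\ell\mu$ satisfies
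\[
\PP\Big(\sup_{y\in\Yc}\Delta_y(N)>M/L\Big)\le\frac1{20}.
\]
\end{lemma}
\noindent{\bf Proof:} See Appendix~\ref{app:plant}.

\begin{lemma}\label{lem:inv}
If $N$ is Poisson with mean $\lambda\ge32a$ for a positive integer $a$, then
\[
\EE\big[\one\{N\ge a\}/(N)_a\big]\le\lambda^{-a}e^{20a^2/\lambda}.
\]
\end{lemma}
\noindent{\bf Proof:} See Appendix~\ref{app:inv}.

\smallskip
Now let $S$ be exact, with finite mean cost $\bar T$ on $p$. Set
\begin{equation}\label{eq:tS}
t_S=4\bar T/\kappa+8\log(2K/\kappa).
\end{equation}
Take any $t_0\ge t_S$, and let $\mu=t_0p$. By Markov's inequality, the cost of $S$ exceeds $t_0/2$ with probability at most $\kappa/2$. By \eqref{eq:tail}, some stock is smaller than $t_0/2$ with probability at most $\kappa/2$. Hence
\begin{equation}\label{eq:bot}
\PP_\mu(Y=\bot)\le\kappa.
\end{equation}

Let $\ell=4L$, which is an integer, and let $t=\ell t_0$ and $\lambda=tp=\ell\mu$. We show that $s(t)\ge3/4$. Below, $C$, $\Delta$ and $\hat x$ refer to SS-LOF at scale $t$. Note that $\Lambda=\ell^dZ_\mu$, and that for any array $\mu'$,
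\begin{equation}\label{eq:hw}
h_y(\ell\mu'(y))=\ell^dw^+_{\mu'}(y).
\end{equation}

\emph{Case 1: $\max_xq(x)\le1-2\kappa$.} By \eqref{eq:dom} and \eqref{eq:bot}, $\PP_\mu(Y\notin\{y,\bot\})\ge\kappa$ for every $y$. Suppose that $\mu'$ agrees with $\mu$ outside column $y$ and that $h_y(\ell\mu'(y))>A\Lambda$. Lemma~\ref{lem:two}(a) and \eqref{eq:hw} give
\[
\PP_{\mu'}(Y\notin\{y,\bot\})\le A^{-1/2}=\kappa/2.
\]
So Lemma~\ref{lem:plant} applies with $\Gc=\Yc=\Xc$ and $M=A\Lambda$. Thus the event $\Gamma=\{\Delta\le A\Lambda/L\}$ has probability at least $0.95$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:case1}
s(t)\ge\frac{\Lambda\,\PP(\Gamma)^2}{\EE[(C+\Delta)\one_\Gamma]}\ge\frac{0.95^2}{1+A/L}>\frac34.
\end{equation}

\emph{Case 2: $q(x)>1-2\kappa$ for some $x$.} Now $\PP_\mu(Y=x)\ge1-3\kappa\ge1/2$. We bound four ways in which SS-LOF can fail to output $x$.

\emph{1) The count $C_x$ is small.} By Lemma~\ref{lem:two}(d), with probability at least $1/2$ every stock $k$ contains at least $a_k$ copies of $x$. The count array at scale $t$ is a sum of $\ell$ independent arrays of stock counts, so $\PP(C_x=0)\le2^{-\ell}$. Markov's inequality also gives $\mu_k(x)\ge a_k/2$, and hence $\lambda_k(x)\ge2La_k\ge32a_k$. Put
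\[
\sigma=\sum_k\frac{a_k^2}{\lambda_k(x)},\qquad m=w_\lambda(x)e^{-20\sigma}.
\]
Lemma~\ref{lem:inv} and independence give $\EE[\one\{C_x>0\}/C_x]\le1/m$. Therefore
\begin{equation}\label{eq:f1}
\PP(C_x<m/20)\le2^{-\ell}+1/20.
\end{equation}

\emph{2) A rival has a large increment.} We have $a_k/(4\mu_k(x))=La_k/\lambda_k(x)\le1/2$. Since $1+v\ge e^{v/2}$ on $[0,1]$ and $L\ge80$,
\begin{equation}\label{eq:wm}
\ell^dw^-_\mu(x)\le w_\lambda(x)e^{-L\sigma/2}\le\frac{m^2}{w_\lambda(x)}\le m.
\end{equation}
Suppose that $y\ne x$, that $\mu'$ agrees with $\mu$ outside column $y$, and that $h_y(\ell\mu'(y))>Am$. Lemma~\ref{lem:two}(b), \eqref{eq:hw} and \eqref{eq:wm} give $\PP_{\mu'}(Y=x)\le\kappa/2$. So Lemma~\ref{lem:plant} applies with $\Gc=\{x\}$, $\Yc=\Xc\setminus\{x\}$ and $M=Am$:
\begin{equation}\label{eq:f2}
\PP\Big(\sup_{y\ne x}\Delta_y>Am/L\Big)\le1/20.
\end{equation}

\emph{3) Another label is the candidate.} Let $\Lambda'=\sum_{z\ne x}w_\lambda(z)=\EE[C-C_x]$. The case assumption gives $\Lambda'\le4\kappa w_\lambda(x)$. Lemma~\ref{lem:two}(c) and \eqref{eq:wm} give $\Lambda'\le4m^2/w_\lambda(x)$. Multiplying the two bounds yields $\Lambda'\le4\sqrt\kappa\,m$. Hence
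\begin{equation}\label{eq:f3}
\PP(C_x\ge m/20,\ \hat x\ne x)\le\frac{20\Lambda'}m\le80\sqrt\kappa<0.03.
\end{equation}

\emph{4) The final coin rejects.} Outside the events in \eqref{eq:f1}, \eqref{eq:f2} and \eqref{eq:f3}, we have $\hat x=x$. By \eqref{eq:sandwich}, the conditional rejection probability is then at most $(Am/L)/(m/20)=0.08$.

The four bounds sum to less than $1/4$. By Lemma~\ref{lem:exact}, $s(t)\ge3/4$ in this case too.

Since $t_0\ge t_S$ was arbitrary, $\tau(p)\le4Lt_S=O(\bar T+\log K)$, where we used $\bar T\ge1$. Taking the infimum over $S$ gives $\tau(p)=O(\OPT(p)+\log K)$, which is finite on every instance. Lemma~\ref{lem:exact} now proves Theorem~\ref{thm:main}.

\section{Examples}

We evaluate the bounds on three families, all with $b\equiv1$ and $a_k=1$. For two nodes, $\Delta=1+\max_y(N_1(y)+N_2(y))$.

\subsection{Exponential Weights across Nodes}

Let $|\Xc|=n$ and $p_k(x)\propto e^{-\theta_k(x)}$, where $\theta_k(x)\in[0,1]$ is the scaled loss of model $x$ at node $k$. The target is the exponential-weights distribution of the total loss. Since $p_k(x)\le e/n$, plain rejection takes at least $(n/e)^{K-1}$ rounds on average. Since $p_k(x)\ge1/(en)$, at $t=eKn$ we have $\prod_k(p_k(y)+1/t)\le e\,w_p(y)$. So $t_*\le eKn$, and MS-LOF takes $O(Kn\log(Kn))$ rounds.

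\subsection{The Collision Time Is Not Enough}

Let $p_1$ and $p_2$ be uniform on the same $n\ge2$ labels, so that $\Lambda=t^2/n$. Every nonnegative integer $j$ satisfies $j\le1+\sqrt{(j)_2}$. Summing $(N_1(y)+N_2(y))_2$ over $y$ and using Jensen's inequality, we get $\EE[\Delta]\le2+2t/\sqrt n$. By \eqref{eq:s}, $\tau(p)\le7\sqrt n$.

Now move half of the mass of $p_1$, evenly, to a new label $y$ with $p_2(y)=0$. The target is unchanged, $Z_p$ is halved, and a common label still appears after $O(\sqrt n)$ rounds. However, the label $y$ forces $t_*\ge n/16$. By Corollary~\ref{cor:closed}, $\OPT(p)=\Omega(n)$, and plain rejection attains this order. Thus a label that is never output can square the cost.

\subsection{Fluctuations Affect the Optimal Cost}

Let $p_1$ and $p_2$ be uniform on two sets of $n$ labels that share exactly two labels, with $n$ large. Then $t_*=\Theta(n)$. Write $t=rn$ and $D=\log n/\log\log n$, so that $\Lambda=2r^2$.

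Poisson moment generating functions give $\EE[\Delta]\le1+(\log2n+2re^\beta)/\beta$ for every $\beta>0$. With $\beta=\frac14\log\log n$, this is $O(D+r\log^{1/4}n)$. So \eqref{eq:s} gives $\tau(p)=O(n\sqrt D)$.

Conversely, let $r\ge1$. Each of the $n$ counts of node 1 is at least $D/2$ with probability at least $n^{-1/2-o(1)}$. Hence $\Delta\ge D/2$ except with probability at most $\exp(-n^{1/2-o(1)})$. Since $\Delta\ge1$ always, $s(t)=O(r^2/D)$. Theorem~\ref{thm:main} yields
\[
\OPT(p)=\Theta\Big(n\sqrt{\log n/\log\log n}\Big).
\]
So the logarithm in Corollary~\ref{cor:closed} cannot be replaced by a constant.

\section{Conclusion}

We have determined the number of rounds needed to sample exactly from a product of black-box experts with integer exponents. On every instance it equals the fusion time, up to an absolute constant factor and an additive $O(\log K)$, and one sampler attains it everywhere. If cost is measured by the total number of draws over all nodes, our guarantee loses a factor $K$. It would be interesting to remove this loss by choosing adaptively which node to query. Another direction is to replace equality of labels by a general compatibility function, which would cover continuous outputs.

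\appendices

\section{Proof of Lemma~\ref{lem:exact}}\label{app:exact}

Let $N^{-x}$ denote $N$ with $\av$ subtracted from column $x$. SS-LOF outputs $x$ with probability
\[
\EE\Big[\frac{C_x(N)}{W(N^{-x})}\Big]=t^dw_p(x)\,\EE\Big[\frac1{W(N)}\Big]=s(t)q(x).
\]
The first integrand is read as zero when $C_x(N)=0$. The first equality applies \eqref{eq:shift} to each entry of column $x$. The stages of MS-LOF are independent, so its output has law $q$ as soon as it halts almost surely.

The maximum of $K$ Poisson variables $V_k$ with mean $u$ has expectation at most $\log\sum_k\EE[e^{V_k}]\le2u+\log K$. Write $\tau=\tau(p)$, and let $2^j$ be the first scale above $\tau$, so that $2^j\le2\tau$.

If all stages up to scale $2^j$ are run, each node sends a Poisson number of draws with mean at most $4\tau$. These stages cost at most $8\tau+\log K$ rounds in expectation. For $i\ge1$, scale $2^{j+i}$ is reached with probability at most $4^{-i}$, independently of its own batch. Thus MS-LOF halts almost surely, and
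\begin{align*}
\EE_p[T]&\le8\tau+\log K+\sum_{i\ge1}4^{-i}\big(4\cdot2^i\tau+\log K\big)\\
&\le12\tau+2\log K.
\end{align*}

\section{Proof of Lemma~\ref{lem:two}}\label{app:two}

Let $\nu$ differ from $\mu$ in finitely many entries, and let $\nu$ be positive in those entries. The likelihood ratio $d\PP_\mu/d\PP_\nu$ is the product of $e^{\nu-\mu}(\mu/\nu)^n$ over the changed entries, where $n$ is the corresponding stock count. Computing its second moment and applying the Cauchy--Schwarz inequality, we get for every event $E$
\begin{equation}\label{eq:cs}
\PP_\mu(E)^2\le\PP_\nu(E)\exp\Big(\sum_{\text{changed}}\frac{(\mu-\nu)^2}{\nu}\Big).
\end{equation}

We use two operations on a column $z$. \emph{Raising} sets $\nu_k(z)=\mu_k(z)+a_k/2$. \emph{Lowering}, which is applied only to a positive column, sets $\nu_k(z)=\mu_k(z)^2/(\mu_k(z)+a_k/2)$. Under either operation, entry $k$ contributes $a_kv_k$ to the sum in \eqref{eq:cs}, where
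\[
v_k=\frac{a_k/4}{\mu_k(z)+a_k/2}\le\frac12.
\]
Since $e^v\le1/(1-v)$, the column contributes to \eqref{eq:cs} a factor of at most
\[
Q_z=\prod_k\Big(\frac{\mu_k(z)+a_k/2}{\mu_k(z)+a_k/4}\Big)^{a_k}.
\]
After raising, $Q_z/w_\nu(z)=1/w^+_\mu(z)$. After lowering, $Q_zw_\nu(z)=w^-_\mu(z)$. Parts (a)--(c) follow by inserting the following consequences of \eqref{eq:dom} into \eqref{eq:cs}.
\begin{enumerate}
\item[(a)] Raise $y$. Then $\PP_\nu(Y\notin\{y,\bot\})\le\sum_{z\ne y}w_\mu(z)/w_\nu(y)$.
\item[(b)] Raise $y$ and lower $x$. Then $\PP_\nu(Y=x)\le w_\nu(x)/w_\nu(y)$.
\item[(c)] Lower $x$. Then $\PP_\nu(Y=x)\sum_{z\ne x}w_\mu(z)\le w_\nu(x)$.
\end{enumerate}

Suppose that (d) fails. There are only countably many configurations of the stocks. So some configuration has positive probability, has $j<a_k$ copies of $x$ in some stock $k$, and leads to $Y=x$ with positive conditional probability.

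Pick $z\ne x$. For $\eta\in(0,1)$, form $\nu$ by adding one to every entry of column $z$ and setting $\nu_k(x)=\eta$. Under $\PP_\nu$, the configuration has probability at least $c\,\eta^j$ for some $c>0$ that does not depend on $\eta$. But \eqref{eq:dom} gives $\PP_\nu(Y=x)\le w_\nu(x)/w_\nu(z)=c'\eta^{a_k}$, with $c'$ independent of $\eta$. Letting $\eta\to0$ gives a contradiction.

\section{Proof of Lemma~\ref{lem:plant}}\label{app:plant}

We hide a change at a random label and use a truncated second moment, as is customary for detection lower bounds \cite{ingster}. The change that we plant is the conditional mean of a large fluctuation.

\emph{Step 1: Reduction to $h_y$.} For $u\ge0$, let
\[
g(u)=b(y)\prod_k\prod_{i=0}^{a_k-1}\max\{N_k(y)-i+ua_k,\,0\}.
\]
This is a product of nonnegative, nondecreasing convex functions, so it is convex. Therefore
\begin{equation}\label{eq:convex}
\Delta_y=g(1)-g(0)\le\frac{g(L)}L\le\frac{h_y(N(y))}L.
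\end{equation}
Let $E_y=\{h_y(N(y))>M\}$ and $u_y=\PP(E_y)$. By \eqref{eq:convex}, it suffices to show that $\sum_{y\in\Yc}u_y\le1/20$.

Suppose otherwise. From now on, let $y$ range over a finite subset of $\Yc$ on which every $u_y$ is positive and $\sum_yu_y>1/20$. Put $\omega_y=u_y/\sum_zu_z$, so that $1/u_y\le20/\omega_y$.

\emph{Step 2: The planted arrays.} Write $\lambda=\ell\mu$ and $v^y=\EE[N(y)\mid E_y]$. Since $\log h_y$ is concave, Jensen's inequality gives $h_y(v^y)>M$. Since $E_y$ is an increasing event, $v^y_k>0$ exactly when $\lambda_k(y)>0$.

Let $\mu^y$ be $\mu$ with column $y$ replaced by $v^y/\ell$. It has the same zero entries as $\mu$, so it is admissible, and \eqref{eq:drop} holds for it. The ratio $R_y=d\PP_{\mu^y}/d\PP_\mu$ depends only on the stock counts of $y$. Hence the $R_y$ are independent under $\PP_\mu$, each with mean one.

In the next two displays, $k$ ranges over the indices with $\lambda_k(y)>0$. Let $\vartheta_k=\log(v^y_k/\lambda_k(y))$. Restricting the expectation to $E_y$ and applying Jensen's inequality gives
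\[
e^{\sum_k(v_k^y-\lambda_k(y))}=\EE\big[e^{\sum_k\vartheta_kN_k(y)}\big]\ge u_y\,e^{\sum_k\vartheta_kv^y_k}.
\]
Consequently, the relative entropy satisfies
\begin{align}
\EE_\mu[R_y\log R_y]&=\frac1\ell\sum_k\big(\vartheta_kv^y_k-v^y_k+\lambda_k(y)\big)\nonumber\\
&\le\frac1\ell\log\frac1{u_y}\le\frac6\ell\log\Big(1+\frac1{\omega_y}\Big).\label{eq:kl}
\end{align}
The last step uses $\log20\le5\log2\le5\log(1+1/\omega_y)$.

\emph{Step 3: The planted label is hidden.} Let $\psi(z)=(1+z)\log(1+z)-z$ for $z\ge-1$, and let $\phi(z)=\min\{z^2,|z|\}$. The function $\psi(z)/z^2=\int_0^1\frac{1-r}{1+rz}\,dr$ is decreasing. For $z>0$, the function $\psi(z)/z$ is increasing, and $\psi(z)=\int_0^z\log(1+r)\,dr\ge\frac z2\log(1+z)$. Treating $z\le1/\omega$ and $z>1/\omega$ separately, we obtain for $0<\omega\le1$
\[
\phi(\omega z)\le\frac{\psi(z)}{\psi(1/\omega)}\le\frac{2\omega\,\psi(z)}{\log(1+1/\omega)}.
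\]

Put $\xi_y=\omega_y(R_y-1)$. Since $\EE_\mu[\psi(R_y-1)]=\EE_\mu[R_y\log R_y]$, the bound \eqref{eq:kl} yields
\[
V:=\sum_y\EE_\mu[\phi(\xi_y)]\le12/\ell\le0.003\,\kappa^2.
\]
The $\xi_y$ are independent and centered. Split each of them according to whether $|\xi_y|\le1$. The small parts have total second moment at most $V$, and the large parts have total absolute mean at most $V$. This gives the two bounds below, where for the first we center both parts:
\[
\EE_\mu\Big|\sum_y\xi_y\Big|\le\sqrt V+2V,\qquad\EE_\mu\max_y|\xi_y|\le\sqrt V+V.
\]

Finally, average \eqref{eq:drop} over $\mu'=\mu^y$ with the weights $\omega_y$:
\begin{align*}
\frac\kappa2&\le-\EE_\mu\Big[\one\{Y\in\Gc\}\sum_{y\ne Y}\xi_y\Big]\\
&\le\EE_\mu\Big|\sum_y\xi_y\Big|+\EE_\mu\max_y|\xi_y|\le5\sqrt V<0.3\,\kappa.
\end{align*}
This contradiction proves the lemma.

\section{Proof of Lemma~\ref{lem:inv}}\label{app:inv}

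Shifting the summation index by $a$ gives
\[
\EE\Big[\frac{\one\{N\ge a\}}{(N)_a}\Big]=\lambda^{-a}\,\EE[F(N)],
\]
where $F(n)=\prod_{i=1}^a\big(1+\frac a{n-2a+i}\big)$ for $n\ge2a$, and $F(n)=0$ otherwise. We always have $F(n)\le\binom{2a}a\le4^a\le e^{\lambda/16}$. If $n\ge\lambda/2$, then $n-2a\ge\lambda/4$, and so $F(n)\le e^{4a^2/\lambda}$. By \eqref{eq:tail},
\begin{align*}
\EE[F(N)]&\le e^{4a^2/\lambda}+e^{-\lambda/16}\\
&\le e^{4a^2/\lambda}(1+16/\lambda)\le e^{20a^2/\lambda}.
\end{align*}

\section{Proofs of Theorem~\ref{thm:approx} and the Corollaries}\label{app:rest}

\subsection{Proof of Theorem~\ref{thm:approx}}

We may assume $\bar T<\infty$. Define $t_S$ by \eqref{eq:tS}, take $t_0\ge t_S$, and let $\mu=t_0p$. The bound \eqref{eq:bot} did not use exactness. So, for every $y$,
\[
\PP_\mu(Y\notin\{y,\bot\})\ge1-\kappa-\tfrac12-\tfrac1{10}>0.39.
\]

Let $\ell=100Ld$ and $\Lambda=\ell^dZ_\mu$. Suppose that $\mu'$ agrees with $\mu$ outside column $y$ and that $h_y(\ell\mu'(y))>A\Lambda$. Form $\nu$ by adding $La_k/\ell$ to each $\mu'_k(y)$. Then $w_\nu(y)>AZ_\mu$, so $\PP_\nu(Y\notin\{y,\bot\})\le1/A+1/10$.

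The stocks under $\nu$ arise from those under $\mu'$ by inserting a Poisson number of copies of $y$, with total mean $Ld/\ell=0.01$. Hence $\PP_{\mu'}(Y\notin\{y,\bot\})\le0.12$. Lemma~\ref{lem:plant} therefore applies with $\Gc=\Yc=\Xc$ and $M=A\Lambda$, and \eqref{eq:case1} gives $s(\ell t_0)\ge3/4$. Thus $\tau(p)\le100Ld\,t_S$.

\subsection{Proof of Corollary~\ref{cor:closed}}

For the lower bound, let $S$ be exact with finite mean cost, and let $\mu=t_Sp$. By \eqref{eq:dom} and \eqref{eq:bot}, $\PP_\mu(Y\notin\{y,\bot\})\ge1/4$ for every $y$. Lemma~\ref{lem:two}(a) gives $w^+_\mu(y)\le16Z_\mu$ for every $y$. Dividing by $t_S^d$ shows that $t_*\le4t_S$.

For the upper bound, let $B$ be Poisson with mean $u$, let $c\ge0$, and let $r$ be a positive integer. By \eqref{eq:shift}, $\EE[(B+c)^r]\le(u+c)\,\EE[(B+c+1)^{r-1}]$. Iterating gives
\begin{equation}\label{eq:mom}
\EE[(B+c)^r]\le(u+c+r)^r.
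\end{equation}

Let $\theta=\lceil\log(1+Kt)\rceil$, and suppose that $t>(L+1+\theta)t_*$. This holds for all $t$ above a threshold of order $t_*\log(2Kt_*)$. By the definition of $t_*$, for every $y$,
\[
b(y)\prod_k\big(tp_k(y)+(L+1+\theta)a_k\big)^{a_k}\le16\Lambda.
\]
In particular $h_y(0)\le16\Lambda$. Moreover, \eqref{eq:shift} and \eqref{eq:mom} give
\[
\EE\big[N_k(y)\,h_y(N(y))^\theta\big]\le tp_k(y)(16\Lambda)^\theta.
\]
Every label has either $N(y)=0$ or $\sum_kN_k(y)\ge1$. Summing over $k$ and $y$, we get $\EE[\sup_yh_y(N(y))^\theta]\le(1+Kt)(16\Lambda)^\theta$. By \eqref{eq:convex} and Jensen's inequality, $\EE[\Delta]\le16e\Lambda/L$. So $s(t)\ge3/4$ by \eqref{eq:s}, and Lemma~\ref{lem:exact} gives the claim.

\subsection{Proof of Corollary~\ref{cor:power}}

The bound $O(\OPT(p))$ is Theorem~\ref{thm:main} with $K=1$.

For a nonnegative integer $n$, we have $n\le((n)_a)^{1/a}+a$. Changing one factor at a time also gives $(n+a)_a-(n)_a\le a^2(n+a)^{a-1}$. Hence $\Delta\le a^2(C^{1/a}+2a)^{a-1}$. Let $\rho=t\|p\|_a$, so that $\EE[C]=\Lambda=\rho^a$. The inequalities of Minkowski and Jensen give
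\[
\frac{\EE[\Delta]}\Lambda\le\frac{a^2(\rho+2a)^{a-1}}{\rho^a}\le\frac{a^2}\rho\,e^{2a^2/\rho}.
\]
This is below $1/3$ when $\rho\ge5a^2$. By \eqref{eq:s}, $\tau(p)\le5a^2/\|p\|_a$, and Lemma~\ref{lem:exact} gives $\EE_p[T]\le60a^2/\|p\|_a$.

A union bound over $a$-subsets of the draws gives $\PP(J\le u)\le(eu\|p\|_a/a)^a$. Taking $u=a/(2e\|p\|_a)$ yields $\EE_p[J]\ge a/(4e\|p\|_a)$. So $\EE_p[T]=O(a\,\EE_p[J])$.

Finally, let $p$ be uniform on two labels, so that $J\le2a-1$. The condition defining $t_*$ requires $(1+2a/t)^a\le32$. By Bernoulli's inequality, $t_*\ge2a^2/31$. Corollary~\ref{cor:closed} then gives $\OPT(p)=\Omega(a^2)=\Omega(a\,\EE_p[J])$.

\end{document}
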